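\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rb}{\overline{\rho}}

\begin{document}

\title{Full cooperation without a common part\\ on a quantum multiple access channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders hold the two halves of a correlated classical source, and a
receiver must recover both from the output of a finite classical-quantum
multiple access channel. Wilde and Savov showed that the Cover--El Gamal--Salehi
inequalities suffice for this task. That scheme coordinates the senders through
a codeword indexed by the exact common part of the source, which is trivial for
almost every source. We replace this codeword by a pair of correlated Gaussian
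codewords and obtain a single-letter sufficient condition that contains theirs.
Even for classical channels, it is not contained in the $m$-letter extension of
the earlier condition for any fixed $m$. The new condition yields exact optimal
rates. Among channels of positive capacity, we characterize those on which some
source of full support can be sent as fast as if the two senders were merged. On
these channels the same is true of every source whose halves disagree rarely
enough, given the alphabet and a positive lower bound on the entropy. We also
show that every dependent source attains the rate of merged senders on a
nonempty open set of channels.
\end{abstract}

Consider a memoryless source $(U,V)\sim p(u,v)$ whose two components are
observed by two senders who cannot talk to each other. They choose the inputs
$x_1$ and $x_2$ of a channel that delivers a quantum state $\rho_{x_1,x_2}$ on a
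system $B$ to a receiver, and the receiver has to reproduce both components. Let
$R^*$ be the largest rate, in source letters per channel use, at which this can
be done reliably. Merging the senders can only help, so that
\begin{equation}
R^*\leq \frac{C}{H(UV)},\qquad C\equiv\max_{p(x_1,x_2)}I(X_1X_2;B).
\label{eq:coop}
\end{equation}
We say that the source \emph{attains full cooperation} on the channel if
equality holds. The difficulty is that the maximizing inputs are usually
correlated, and separated senders must draw this correlation from the very
source that they are transmitting.

Cover, El Gamal, and Salehi (CES) gave the basic sufficient condition for
classical channels \cite{CES80}, and Wilde and Savov proved it for quantum
outputs \cite{WS12}. Let $W_0$ be the common part of the source, that is, the
finest random variable that is a function of $U$ and also a function of $V$.
Their theorem states that the source can be sent with one channel use per letter
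if
\begin{equation}
\begin{aligned}
H(U|V)&<I(X_1;B|X_2VS_0), & H(UV|W_0)&<I(X_1X_2;B|W_0S_0),\\
H(V|U)&<I(X_2;B|X_1US_0), & H(UV)&<I(X_1X_2;B)
\end{aligned}
\label{eq:CES}
\end{equation}
for some distribution $p(u,v)p(s_0)p(x_1|u,s_0)p(x_2|v,s_0)$ on finite
alphabets. (We write strict inequalities, as their error analysis requires.) The
variable $S_0$ stands for a codeword that both senders compute from $W_0^n$.

An arbitrarily small amount of noise can make $W_0$ constant, and long blocks do
not restore it \cite{GK73,Wit75}. Dueck showed that (\ref{eq:CES}) is not
necessary \cite{D81}. Padakandla developed Dueck's example into general
sufficient conditions for classical channels \cite{P1,P2}, the strongest
single-letter ones that we know of for two senders. He uses an inner code of
fixed block length, and spends additional rate on the blocks where this code
fails or the senders disagree. Sparse generator matrices have been used in
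practice to carry source correlation into codewords \cite{GZZ07}, and linear
codes give gains for three senders \cite{HSP16}. In the converse direction, Kang
and Ulukus bounded the input correlation that a source can produce \cite{KU11}.
Quantum simultaneous decoders have also improved since Ref.~\cite{WS12}
\cite{Sen21,W26}, but the obstacle just described lies with the encoders.

Our main result replaces $W_0$ by an arbitrary pair of functions of $U$ and $V$,
and $S_0$ by a pair of correlated Gaussian vectors. Its free parameters are the
following.
\begin{itemize}
\item Vectors $W_1=f(U)$ and $W_2=g(V)$ in some $\mathbb{R}^N$, with
$\E\|W_j\|^2=1$ and $r\equiv\E\langle W_1,W_2\rangle\in[0,1)$. We put
$W\equiv(W_1,W_2)$, and $L$ denotes the largest value taken by $\|W_1\|^2$ or
$\|W_2\|^2$.
\item An integer $d\geq1$ and a threshold $t\in(0,1]$. We put $\theta\equiv r^d$.
\item Measurable test channels $p(x_1|u,s_1)$ and $p(x_2|v,s_2)$ with
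$s_1,s_2\in\mathbb{R}^M$. Here $S\equiv(S_1,S_2)$ is independent of the source
and consists of two jointly Gaussian standard vectors with
$\E S_1S_2^{T}=\theta I$.
\end{itemize}
Write $\tau_{w,s}$ for the state of $B$ given $W=w$ and $S=s$, $\tau_w$ for its
state given $W=w$, and $\rb$ for its average state. On Hermitian operators
supported on the support of $\rb$, we use the inner product
$(A,A')_{\rb}\equiv\Tr\{\rb^{-1/2}A\,\rb^{-1/2}A'\}$. The numbers
\[
\chi^2\equiv\E\|\tau_{W,S}-\tau_W\|_{\rb}^2,\qquad
\kappa\equiv\max_{j=1,2}\sum_{c=1}^N\big\|\E[(W_j)_c\,\tau_W]\big\|_{\rb}^2
\]
measure how visible $S$ and the coordinates of $W$ are at the output. If $W'$
has the same distribution as $W$ and is jointly distributed with it, their
\emph{overlap} is $q(W,W')\equiv\max_{j,l}|\E\langle W_j,W_l'\rangle|$. Finally,
let
\begin{equation}
J\equiv\min_{q(W,W')\geq t}I(W;W'),\qquad
\Delta\equiv\max_{0\leq q\leq t}
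\left\{\frac{6\chi^2q^d}{1-\theta}-\frac{(q-\kappa)_+^2}{2L^2}\right\}.
\label{eq:JD}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $R\geq1$. Then $R^*>R$ if, for some choice of the above parameters,
\begin{align*}
R\,H(U|V)&<I(X_1;B|X_2VWS),\\
R\,H(V|U)&<I(X_2;B|X_1UWS),\\
R\,H(UV)&<I(X_1X_2;B|WS)+J,\\
R\,H(UV)&<I(X_1X_2;B)-\Delta.
\end{align*}
Every source and channel that satisfy (\ref{eq:CES}) satisfy these inequalities
with $R=1$, for suitable parameters.
\end{theorem}

The point of the theorem is that $\Delta$ can be exactly zero for a source that
has no common part. Indeed, (\ref{eq:JD}) shows that
\begin{equation}
\Delta=0\quad\text{if}\quad\kappa=0,\quad d\geq2,\quad\text{and}\quad
12\chi^2L^2t^{d-2}\leq1-\theta.
\label{eq:zero}
\end{equation}
Moreover, $\kappa=0$ whenever $\E W_1=\E W_2=0$ and the test channels ignore $u$
and $v$. This allows us to meet the bound (\ref{eq:coop}), and to identify the
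channels on which a source of full support can do so. We say that the output
\emph{depends on $x_1$} on a rectangle $\mathcal{A}_1\times\mathcal{A}_2$ of
inputs if $\rho_{x_1,x_2}\neq\rho_{x_1',x_2}$ for some $x_1,x_1'\in\mathcal{A}_1$
and $x_2\in\mathcal{A}_2$, and likewise for $x_2$.

\begin{theorem}
\label{thm:iff}
For a channel with $C>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every finite alphabet and every $h>0$ there is an $\epsilon>0$
such that $R^*=C/H(UV)$ for all sources on this alphabet with $H(U)\geq h$ and
$\Pr\{U\neq V\}\leq\epsilon$.
\item[(ii)] $R^*=C/H(UV)$ for at least one source with
$|\mathcal{U}|,|\mathcal{V}|\geq2$ and $p(u,v)>0$ for all $u,v$.
\item[(iii)] For each $j\in\{1,2\}$, some input distribution that attains $C$
has as its support a rectangle on which the output depends on $x_j$.
\end{enumerate}
\end{theorem}

For example, (iii) holds for the bosonic channel that maps amplitudes $x_1,x_2$
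to the coherent state $|\sqrt{\eta}\,x_1+\sqrt{1-\eta}\,x_2\rangle$, for
$0<\eta<1$ and any two finite constellations of at least two points each. It
fails for the binary channel that outputs the input of a sender chosen by a
hidden fair coin. Both claims are checked in Section~\ref{sec:exact}.

Full cooperation is not confined to nearly identical sources. Any amount of
dependence is enough on suitable channels.

\begin{theorem}
\label{thm:weak}
Fix a source with $I(U;V)>0$. Consider a channel whose value $C$ is attained by
a unique input distribution, and assume that this is a strictly positive product
distribution under which
\[
\frac{C\,H(U|V)}{H(UV)}<I(X_1;B|X_2),\qquad
\frac{C\,H(V|U)}{H(UV)}<I(X_2;B|X_1).
\]
Then the source attains full cooperation on all sufficiently close channels with
the same inputs and output space. Channels satisfying the hypothesis exist for
every such source.
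\end{theorem}

One can enlarge (\ref{eq:CES}) by applying it to blocks of $m$ source letters
and $m$ channel uses, which gives the exact answer for classical channels in the
limit $m\to\infty$ \cite{CES80}. No fixed $m$ covers Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:strict}
There is a classical channel with ternary inputs that has the following
property. For every $m_0$, some nonempty open set of binary sources satisfies
the single-letter inequalities of Theorem~\ref{thm:main} with $R=1$, but
violates the $m$-letter extension of (\ref{eq:CES}) for all $m\leq m_0$.
\end{theorem}

In our code, both senders evaluate the same random Gaussian polynomials of
degree $d$ on their own source sequences. Similar sequences then receive
correlated codewords. Sequences with a small overlap $q$ receive codewords with
correlation of order $q^d$, while for centered $W_j$ such an overlap has
probability $e^{-\Omega(nq^2)}$. When the second effect dominates, the
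dependence between codewords costs nothing in the sum rate.

Several ingredients have precedents. Codes built from multi-spin interactions go
back to Sourlas \cite{Sou89}, and Bereyhi et al.\ studied nonlinear Gaussian
fields as single-sender codes by the replica method \cite{BLKMS22}. Gaussian
variables serve to transfer correlation between separated parties in
Refs.~\cite{Wit75,Cha02}. Splitting a second moment according to the overlap is
familiar from spiked tensor models \cite{PWB20}, and our quantum tests are the
pinched tests of Ogawa and Hayashi \cite{OH04}. As in Ref.~\cite{P1}, an outer
code runs over many blocks of an inner one; ours is the code of
Ref.~\cite{WS12}. We do not claim that Theorem~\ref{thm:main} contains the
conditions of Refs.~\cite{P1,P2} for every source and channel.

Section~\ref{sec:task} fixes the definitions, and Section~\ref{sec:proof} proves
Theorem~\ref{thm:main}. Theorems~\ref{thm:iff} and~\ref{thm:weak} are proved in
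Section~\ref{sec:exact}, and Theorem~\ref{thm:strict} in
Section~\ref{sec:strict}. Section~\ref{sec:conclusion} lists some open
questions, and the appendices collect three auxiliary tools.

\section{Information Processing Task}
\label{sec:task}

The source and input alphabets are finite, $B$ is finite-dimensional,
$H(UV)>0$, and logarithms are natural. A $(k,n)$ code consists of maps
$x_1^n:\mathcal{U}^k\to\mathcal{X}_1^n$ and
$x_2^n:\mathcal{V}^k\to\mathcal{X}_2^n$, together with a positive
operator-valued measure (POVM) $\{\Lambda_{u^k,v^k}\}$ on $B^n$. Its error
probability is
\[
P_e\equiv1-\sum_{u^k,v^k}p(u^k,v^k)\Tr\Big\{\Lambda_{u^k,v^k}
\bigotimes_{i=1}^n\rho_{x_{1i}(u^k),x_{2i}(v^k)}\Big\}.
\]
A rate $R$ is achievable if there are $(\lceil Rn\rceil,n)$ codes with
$P_e\to0$, and $R^*$ is the supremum of the achievable rates. In particular,
$R^*>1$ implies reliable transmission in the sense of Ref.~\cite{WS12}.

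A $(k,n)$ code gives a $(k',n')$ code with no larger error whenever $k'\leq k$
and $n'\geq n$: fix the surplus source letters at their best values and ignore
the surplus outputs. Consequently, grouping $k$ source letters into one letter
and $m$ channel uses into one use multiplies $R^*$ by $m/k$.

For a sequence of codes with $k=O(n)$ and $P_e\to0$, Fano's inequality, the
Holevo bound, and subadditivity of entropy give
\begin{align}
kH(UV)&\leq H(B^n)-H(B^n|U^kV^k)+o(n)
\leq\sum_{i=1}^nI(X_{1i}X_{2i};B_i)+o(n),\label{eq:fano-sum}\\
kH(U|V)&\leq H(B^n|V^k)-H(B^n|U^kV^k)+o(n)
\leq\sum_{i=1}^nI(X_{1i};B_i|X_{2i})+o(n).\label{eq:fano-one}
\end{align}
The first line proves (\ref{eq:coop}). We also use the optimality conditions
for $C$ \cite{SW01}. All input distributions that attain $C$ have the same
average output $\rho^*$, and $D(\rho_{x_1,x_2}\|\rho^*)\leq C$ for all inputs,
with equality for those that are used. In addition,
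$C\leq\max_{x_1,x_2}D(\rho_{x_1,x_2}\|\omega)$ for every state $\omega$.

\section{Achievability Proof}
\label{sec:proof}

We construct a random inner code of length $n$ and bound three of its Holevo
quantities from below. The receiver is never asked to decode this inner code by
itself. The tests introduced below serve only to estimate one of the three
quantities, and the actual decoding is left to an outer code.

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We discard the values of $W$ that have probability zero. For almost every $s$,
the state $\tau_{w,s}$ is a mixture of those $\rho_{x_1,x_2}$ for which
$p(x_1,x_2)>0$. It is therefore bounded by a fixed multiple of $\rb$, and all
the functions of $\tau_{w,s}$ that appear below are bounded. Inverses are taken
on the support of $\rb$.\bigskip

\textbf{Code Generation.} The inner code $\mathcal{C}$ is a family of
independent standard Gaussian vectors
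$G_{i,c}\in(\mathbb{R}^{nN})^{\otimes d}$, where $1\leq i\leq n$ and
$1\leq c\leq M$. Given $w^n=(w_1^n,w_2^n)$, regard $w_j^n$ as a vector in
$\mathbb{R}^{nN}$ and set
\[
S_{ji}(w^n)\equiv\Big(\big\langle G_{i,c},(w_j^n/\sqrt n)^{\otimes d}
\big\rangle\Big)_{c=1}^M,\qquad S_i(w^n)\equiv(S_{1i}(w^n),S_{2i}(w^n)).
\]
These variables are jointly Gaussian and are independent for different $i$. For
any two sequences,
\begin{equation}
\E\,S_{ji}(w^n)S_{li}(w'^n)^T=
\Big(\frac1n\langle w_j^n,w_l'^n\rangle\Big)^dI.
\label{eq:cov}
\end{equation}

Let $\mathcal{T}$ be the set of sequences $w^n$ whose type is within $n^{-1/3}$
of the distribution of $W$. Then $\Pr\{W^n\in\mathcal{T}\}\to1$. By
(\ref{eq:cov}), the covariance matrix of $S_i(w^n)$ converges to that of $S$,
uniformly over $w^n\in\mathcal{T}$. The limit has smallest eigenvalue
$1-\theta>0$, and so
\begin{equation}
S_i(w^n)\to S\quad\text{in total variation, uniformly over $i$ and }
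w^n\in\mathcal{T}.
\label{eq:TV}
\end{equation}

\bigskip

\textbf{Encoding.} Sender $j$ can compute $S_{ji}(W^n)$, since it depends only
on $W_j^n$. Independently for each $i$, Sender~1 draws $X_{1i}$ from
$p(\cdot|U_i,S_{1i}(W^n))$, and Sender~2 draws $X_{2i}$ from
$p(\cdot|V_i,S_{2i}(W^n))$.

Given $\mathcal{C}$ and $W^n$, the systems $U_iV_iX_{1i}X_{2i}B_i$ are
independent. The $i$th one has the single-letter state conditioned on $W=W_i$
and $S=S_i(W^n)$. Any Holevo quantity below that is conditioned on
$W^n\mathcal{C}$ is thus a sum of $n$ expectations of a bounded function of
$(W_i,S_i(W^n))$, which we can evaluate by (\ref{eq:TV}). Removing $W^n$ from
the conditioning cannot decrease these quantities, because the state of $B^n$ is
determined by the inputs. Hence
\begin{align}
I(X_1^n;B^n|X_2^nV^n\mathcal{C})&\geq nI(X_1;B|X_2VWS)-o(n),\label{eq:I1}\\
I(X_2^n;B^n|X_1^nU^n\mathcal{C})&\geq nI(X_2;B|X_1UWS)-o(n),\label{eq:I2}\\
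I(X_1^nX_2^n;B^n|\mathcal{C})&=I(W^n;B^n|\mathcal{C})+nI(X_1X_2;B|WS)+o(n).
\label{eq:I3}
\end{align}
The main part of the proof is the estimate
\begin{equation}
\liminf_{n\to\infty}\frac1nI(W^n;B^n|\mathcal{C})\geq
\min\{J,\ I(WS;B)-\Delta\}.
\label{eq:key}
\end{equation}

\bigskip

\textbf{Test Operators.} Let $\sigma\equiv\rb^{\otimes n}$, and let
$\mathcal{P}$ be the pinching with respect to $\sigma$
(Appendix~\ref{app:pinch}). The output state given $\mathcal{C}$ and $w^n$ is
$\Omega_{w^n}\equiv\bigotimes_i\tau_{w_i,S_i(w^n)}$. For $w^n\in\mathcal{T}$ and
large $n$, it is almost surely supported on the support of $\sigma$, and we work
on this subspace. Fix $I_0<I(WS;B)$, and let $\Pi_{w^n}$ project onto the
nonnegative eigenspaces of $\mathcal{P}(\Omega_{w^n})-e^{nI_0}\sigma$. Since the
two terms commute,
\begin{equation}
\Pi_{w^n}\leq e^{-nI_0}\sigma^{-1/2}\,\mathcal{P}(\Omega_{w^n})\,\sigma^{-1/2}.
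\label{eq:ratio}
\end{equation}
We will bound the two errors
\begin{align*}
\alpha_n&\equiv\sum_{w^n\in\mathcal{T}}p(w^n)\,
\E\Tr\{(I-\Pi_{w^n})\Omega_{w^n}\},\\
\beta_n&\equiv\sum_{w^n,w'^n\in\mathcal{T}}p(w^n)p(w'^n)\,
\E\Tr\{\Pi_{w^n}\Omega_{w'^n}\},
\end{align*}
where the expectations are over $\mathcal{C}$.\bigskip

\textbf{Error $\alpha$.} Apply (\ref{eq:miss}) with $\mu\in(0,1/2]$. The
function $Q_\mu$ appearing there is multiplicative, the $S_i(w^n)$ are
independent, and $\sigma$ has at most $(n+1)^{\dim B}$ distinct eigenvalues.
With (\ref{eq:TV}), we obtain
\[
\alpha_n\leq(n+1)^{\mu\dim B}
\Big(e^{\mu I_0}\,\E\,Q_\mu(\tau_{W,S}\|\rb)+o(1)\Big)^n.
\]
By dominated convergence, $\E\,Q_\mu(\tau_{W,S}\|\rb)=1-\mu I(WS;B)+o(\mu)$ as
$\mu\to0$. A small fixed $\mu$ therefore gives $\alpha_n\to0$.\bigskip

\textbf{Error $\beta$, Large Overlaps.} We split $\beta_n$ according to the
joint type $P$ of $(w^n,w'^n)$. There are polynomially many types. Write
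$\beta_n(P)$ for the contribution of $P$, and put
$q(P)\equiv\max_{j,l}|\E_P\langle W_j,W_l'\rangle|$.

If $q(P)\geq t$, we bound the trace by one and get
$\beta_n(P)\leq e^{-nD(P\|p_W\times p_W)}$. Any limit point of such types is a
coupling of two copies of $W$ with overlap at least $t$, and for such a coupling
the divergence equals $I(W;W')\geq J$. By compactness,
\begin{equation}
\beta_n(P)\leq e^{-nJ+o(n)}\qquad\text{uniformly over types with }q(P)\geq t.
\label{eq:near}
\end{equation}

\bigskip

\textbf{Error $\beta$, Small Overlaps.} Now let $q\equiv q(P)<t$. By
(\ref{eq:average}), the pinching is a limit of averages of conjugations by
$Y^{\otimes n}$, where $Y$ is a unitary that commutes with $\rb$. Together with
(\ref{eq:ratio}) and independence over $i$, this gives
\begin{equation}
\beta_n(P)\leq e^{-nI_0}\sup_Y\sum_{(w^n,w'^n)\text{ of type }P}p(w^n)p(w'^n)
\prod_{i=1}^n\E\big(Y\tau_{w_i,S_i(w^n)}Y^\dagger,\
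\tau_{w_i',S_i(w'^n)}\big)_{\rb}.
\label{eq:product}
\end{equation}
Every factor is nonnegative, being an inner product of positive operators. Note
also that conjugation by $Y$ preserves the inner product.

By (\ref{eq:cov}), the cross-covariance of $S_i(w^n)$ and $S_i(w'^n)$ has the
form $\Gamma\otimes I$, where the entries of the $2\times2$ matrix $\Gamma$ have
modulus at most $q^d$. Its norm is thus at most $2q^d$. The largest canonical
correlation of the two vectors is then at most $\lambda+o(1)$, where
$\lambda\equiv2q^d/(1-\theta)$. Define
\[
K(w,w')\equiv(Y\tau_wY^\dagger,\tau_{w'})_{\rb},\qquad
\chi(w)\equiv\big(\E\|\tau_{w,S}-\tau_w\|_{\rb}^2\big)^{1/2}.
\]
By Lemma~\ref{lem:gauss} and (\ref{eq:TV}), the $i$th factor in
(\ref{eq:product}) is at most
$K(w_i,w_i')+\lambda\chi(w_i)\chi(w_i')+o(1)$. The error term is uniform in $i$,
$Y$, $P$, and the sequences.

Choose $j$, $l$, and a sign so that $z(W,W')\equiv\pm\langle W_j,W_l'\rangle$
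has mean $q$ under $P$. Then $|z|\leq L$, and $\sum_iz(w_i,w_i')=nq$ for every
pair of type $P$. Let $\xi\equiv(q-\kappa)_+/L^2$. We insert the factor
$1=e^{-n\xi q}\prod_ie^{\xi z(w_i,w_i')}$ and then extend the sum to all pairs
of sequences. The sum in (\ref{eq:product}) is therefore at most
\begin{equation}
e^{-n\xi q}\Big(\sum_{w,w'}p(w)p(w')\,e^{\xi z(w,w')}
\big[K(w,w')+\lambda\chi(w)\chi(w')+o(1)\big]\Big)^n.
\label{eq:tilt}
\end{equation}

The weights $p(w)p(w')K(w,w')$ are nonnegative and add up to
$(\rb,\rb)_{\rb}=1$. Under these weights, the mean of $z$ is
\[
\pm\sum_{c=1}^N\big(Y\,\E[(W_j)_c\tau_W]\,Y^\dagger,\
\E[(W_l)_c\tau_W]\big)_{\rb}\leq\kappa,
\]
by the Cauchy--Schwarz inequality. Hoeffding's lemma now bounds the part of the
inner sum that contains $K$ by $e^{\xi\kappa+\xi^2L^2/2}$, a number that is at
least one. Since $L\geq1$, we have $\xi L\leq1$. The remaining part is thus at
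most $e\lambda(\E\chi(W))^2+o(1)\leq e\lambda\chi^2+o(1)$. It follows that the
logarithm of (\ref{eq:tilt}), divided by $n$, is at most
\[
-\xi(q-\kappa)+\frac{\xi^2L^2}{2}+e\lambda\chi^2+o(1)
=\frac{2e\chi^2q^d}{1-\theta}-\frac{(q-\kappa)_+^2}{2L^2}+o(1)
\leq\Delta+o(1).
\]
Adding up all types and using (\ref{eq:near}), we conclude that
\begin{equation}
\beta_n\leq e^{-n\min\{J,\,I_0-\Delta\}+o(n)}.
\label{eq:beta}
\end{equation}

\bigskip

\textbf{From Tests to Information.} Put $\pi_n\equiv\Pr\{W^n\in\mathcal{T}\}$.
The chain rule gives
$I(W^n;B^n|\mathcal{C})\geq\pi_nI(W^n;B^n|\mathcal{C},W^n\in\mathcal{T})$. For a
fixed code, the quantity on the right is the relative entropy between the state
of $W^nB^n$, conditioned on $\mathcal{T}$, and the product of its marginals.
Apply the test $\sum_{w^n\in\mathcal{T}}|w^n\rangle\langle w^n|\otimes\Pi_{w^n}$.
On average over the code, it accepts the first state with probability
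$1-\alpha_n/\pi_n$ and the second with probability $\beta_n/\pi_n^2$. Data
processing and joint convexity of the relative entropy yield
\[
I(W^n;B^n|\mathcal{C})\geq(\pi_n-\alpha_n)\ln\frac{\pi_n^2}{\beta_n}-\ln2.
\]
We obtain (\ref{eq:key}) from (\ref{eq:beta}) by letting $I_0$ increase to
$I(WS;B)$. Since $I(WS;B)+I(X_1X_2;B|WS)=I(X_1X_2;B)$, equation (\ref{eq:I3})
becomes
\begin{equation}
I(X_1^nX_2^n;B^n|\mathcal{C})\geq
n\min\{I(X_1X_2;B|WS)+J,\ I(X_1X_2;B)-\Delta\}-o(n).
\label{eq:I4}
\end{equation}

\bigskip

\textbf{Outer Code and Decoding POVM.} Let $k\equiv\lceil Rn\rceil+1>n$, and
apply the inner encoders to the first $n$ of $k$ source letters. By
(\ref{eq:I1}), (\ref{eq:I2}), (\ref{eq:I4}), and the hypotheses, we can fix $n$
so large that
\begin{equation}
\begin{gathered}
kH(U|V)<I(X_1^n;B^n|X_2^nV^k\mathcal{C}),\qquad
kH(V|U)<I(X_2^n;B^n|X_1^nU^k\mathcal{C}),\\
kH(UV)<I(X_1^nX_2^n;B^n|\mathcal{C}).
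\end{gathered}
\label{eq:outer}
\end{equation}
The triple of right-hand sides is the mean of a bounded function of
$\mathcal{C}$, so it lies in the convex hull of the range of this function. We
may thus replace $\mathcal{C}$ by a variable $S_0$ that ranges over finitely
many codes.

Regard $(U^k,V^k)$ as one source letter, with common part $W_0$, and regard $n$
channel uses as one use. The first line of (\ref{eq:outer}) gives two of the
inequalities (\ref{eq:CES}). The second line gives the other two, because
\[
I(X_1^nX_2^n;B^n|S_0)\leq
\min\big\{I(X_1^nX_2^n;B^n),\ H(W_0)+I(X_1^nX_2^n;B^n|W_0S_0)\big\}.
\]
The theorem of Wilde and Savov now supplies deterministic encoders and a
decoding POVM with vanishing error. Hence $R^*\geq k/n>R$.\bigskip

\textbf{Recovering the Earlier Condition.} Assume that (\ref{eq:CES}) holds.
Take $M=1$, and let $\phi$ be a step function that maps a standard Gaussian
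variable to one with distribution $p(s_0)$. We use the test channels
$p(x_1|u,\phi(s_1))$ and $p(x_2|v,\phi(s_2))$. Let $W_j\equiv e_{W_0}\otimes
y_j$, where the $e_w$ are orthonormal and $y_1,y_2$ are unit vectors with inner
product $\theta^{1/d}$. Then $W$ is a relabeling of $W_0$, and
$q(W,W')=\Pr\{W_0=W_0'\}$.

As $\theta\to1$, we have $\Pr\{\phi(S_1)\neq\phi(S_2)\}\to0$. The four Holevo
quantities in the theorem then converge to those in (\ref{eq:CES}). As $t\to1$,
Fano's inequality gives $J\to H(W_0)$. Fix $\theta,t<1$ so close to one that
the four inequalities hold with $R=1$ and with $\Delta$ omitted. None of these
quantities depends on $d$, and neither does $\chi^2$. Since
$\Delta\leq6\chi^2t^d/(1-\theta)$, a large $d$ completes the proof.
\end{proof}

\section{Attaining Full Cooperation}
\label{sec:exact}

All test channels in this section ignore $u$ and $v$, and all $W_j$ have mean
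zero. Thus $\kappa=0$, and conditioning on $U$, $V$, or $W$ has no effect on the
Holevo quantities in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:near}
Assume that $C$ is attained by a distribution $p^*$ whose support is a rectangle
on which the output depends on both inputs. Then there is a $\gamma>0$ with the
following property. Let $p_0$ be a source with $U=V$ and entropy $H_0>0$, and
let $k,m$ be positive integers with $kH_0>m(C-\gamma)$. For every source in some
neighborhood of $p_0$, the $k$-letter source and the $m$-letter channel satisfy
the four inequalities of Theorem~\ref{thm:main} for all $R<mC/(kH(UV))$.
\end{lemma}

\begin{proof}
We first produce $p^*$ exactly from two scalar Gaussian variables. Restrict the
inputs to the rectangle. Let $\phi$ be a step function that maps a standard
Gaussian variable to one with distribution $p^*(x_1)$, and put
\[
p(x_1|s_1)\equiv\theta\,\delta_{x_1,\phi(s_1)}+(1-\theta)p^*(x_1).
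\]
Then $X_1$ has distribution $p^*(x_1)$. The stochastic matrix
$F(x_1,y)\equiv\Pr\{\phi(S_2)=y\,|\,X_1=x_1\}$ tends to the identity as
$\theta\to1$. For $\theta$ near one, we can therefore define
\[
p(x_2|s_2)\equiv\sum_{x_1}F^{-1}(\phi(s_2),x_1)\,p^*(x_2|x_1).
\]
These numbers add up to one, because the rows of $F^{-1}$ do. They are positive
for $\theta$ near one, because all $p^*(x_2|x_1)$ are. Fix such a
$\theta\in(0,1)$. By construction $(X_1,X_2)\sim p^*$. Both test channels are
strictly positive on the rectangle, so that
\[
\gamma\equiv\min\{I(X_1;B|X_2S),\ I(X_2;B|X_1S)\}>0,
\]
and also $I(X_1X_2;B|S)\geq\gamma$. For the $m$-letter channel we take $m$
independent copies of this construction. Its last Holevo quantity in
Theorem~\ref{thm:main} equals $mC$, the other three are at least $m\gamma$, and
$\chi^2$ is a constant that does not depend on the source.

Next we choose $W$. For a source $p$ near $p_0$, let $a$ and $b$ be the vectors
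$e_{U^k}-\E e_{U^k}$ and $e_{V^k}-\E e_{V^k}$, scaled so that
$\E\|a\|^2=\E\|b\|^2=1$. They are one-to-one functions of $U^k$ and $V^k$. They
depend continuously on $p$ because $H_0>0$, and $\E\langle a,b\rangle\to1$ as
$p\to p_0$. We take $W_1=a\otimes y_1$ and $W_2=b\otimes y_2$, with unit vectors
$y_1,y_2\in\mathbb{R}^2$ to be chosen last.

We claim that $\liminf J\geq kH_0$ as $p\to p_0$ and $t\to1$, uniformly in
$y_1,y_2$. The variable $W$ is a relabeling of $Z\equiv(U^k,V^k)$, so consider a
limit point of minimizing couplings of $Z$ and $Z'$. Both of its marginals are
$p_0^{\otimes k}$, so $a=b$ and $a'=b'$ almost surely, and
$|\E\langle a,a'\rangle|\geq1$. The equality case of the Cauchy--Schwarz
inequality gives $a=\pm a'$ with a fixed sign. Hence $Z'$ determines $Z$, and
$I(Z;Z')=kH_0$. This proves the claim.

We now fix $t<1$ and a neighborhood of $p_0$ on which $J>m(C-\gamma)$ and $L$ is
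bounded. We then fix $d\geq2$ so that (\ref{eq:zero}) holds throughout this
neighborhood. Finally, we shrink the neighborhood until
\[
\E\langle a,b\rangle\geq\theta^{1/d},\qquad
\max\{H(U|V),H(V|U)\}<\frac{\gamma}{C}H(UV).
\]
The first condition lets us choose $y_1,y_2$ with $r^d=\theta$. If
$RkH(UV)<mC$, the second condition gives the first two inequalities of
Theorem~\ref{thm:main}. The third inequality follows from $mC<m\gamma+J$, and
the fourth from $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\textbf{(iii) implies (i).} For two uses of the channel, the product of the two
distributions in (iii) attains the maximum value $2C$. Its support is a
rectangle on which the output depends on both inputs. Grouping channel uses does
not affect equality in (\ref{eq:coop}), so we may assume that
Lemma~\ref{lem:near} applies.

Given $p_0$ as in the lemma, choose $k,m$ with $m(C-\gamma)<kH_0<mC$. Near $p_0$
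we have $mC/(kH(UV))>1$. Theorem~\ref{thm:main} then shows that the grouped
problem has optimal rate at least $mC/(kH(UV))$. Thus $R^*=C/H(UV)$ on a
neighborhood of $p_0$. The sources with $U=V$ and $H(U)\geq h$ form a compact
set, and (i) follows.\medskip

\textbf{(i) implies (ii).} Take a uniform bit $U$, and let $V$ be $U$ flipped
with a small positive probability.\medskip

\textbf{(ii) implies (iii).} Take $(k,n)$ codes with $P_e\to0$ and
$k/n\to C/H(UV)$. By (\ref{eq:fano-sum}), the average over $i$ of the
nonnegative numbers $C-I(X_{1i}X_{2i};B_i)$ tends to zero. The source in (ii)
has $H(U|V)>0$. By (\ref{eq:fano-one}), there is therefore a $\delta>0$ such
that, for large $n$, at least $\delta n$ positions have
$I(X_{1i};B_i|X_{2i})\geq\delta$. We can thus select one of these positions for
each $n$ in such a way that $I(X_{1i}X_{2i};B_i)\to C$.

Let $p^*$ be a limit point of the input distributions at the selected positions.
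It attains $C$ and has $I(X_1;B|X_2)\geq\delta$. Since $X_{1i}$ is a function of
$U^k$ and $X_{2i}$ is a function of $V^k$, Lemma~\ref{lem:rect} gives
\[
p^*(x_1,x_2)\geq\big(p^*(x_1)p^*(x_2)\big)^c
\]
for a constant $c$. So the support of $p^*$ is a rectangle, and the output
depends on $x_1$ on it. The case $j=2$ is symmetric.
\end{proof}

We can now check the two examples from the introduction. For the bosonic
channel, $D(\rho_{x_1,x_2}\|\rho^*)\leq C$ forces every output vector into the
support of $\rho^*$. Distinct coherent states are linearly independent, so every
output is used with positive probability. Spreading this probability over all
input pairs with the same output gives a strictly positive optimal distribution,
and (iii) holds. For the channel with the hidden coin, the only distribution
that attains $C=\ln2$ is uniform on $\{00,11\}$, which is not a rectangle.

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
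There are letters with $p(u,v)>p(u)p(v)$. Center and normalize the indicator
functions of these two letters, and multiply them by unit vectors with inner
product $1/2$. This gives $W_1,W_2$ with mean zero and $0<r<1$. Take $d=2$ and
$t=1$. Then $J>0$, since independent copies of $W$ have overlap zero. Fix $m$
with $mC>H(UV)$ for the given channel.

Now consider a channel that tends to the given one. From here on, $C$ refers to
this channel, and $p^*$ is a distribution that attains it. By continuity and
uniqueness, $p^*$ tends to the given product distribution. The matrix
$A(x_1,x_2)\equiv p^*(x_1,x_2)-p^*(x_1)p^*(x_2)$ has zero row and column sums,
and $\delta\equiv\max|A(x_1,x_2)|^{1/2}$ tends to zero.

Index the coordinates of $S_j$ by $y\in\mathcal{X}_1$, and let $\zeta_{j,y}$ be
their signs. Then $\E\zeta_{1,y}\zeta_{2,y'}$ is zero for $y\neq y'$, and it
equals $c\equiv\frac2\pi\arcsin\theta>0$ for $y=y'$. Define
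\begin{align*}
p(x_1|s_1)&\equiv p^*(x_1)+\delta\Big(\zeta_{1,x_1}
-\frac1{|\mathcal{X}_1|}\sum_y\zeta_{1,y}\Big),\\
p(x_2|s_2)&\equiv p^*(x_2)+\frac1{c\,\delta}\sum_y\zeta_{2,y}A(y,x_2),
\end{align*}
omitting the corrections if $\delta=0$. Both corrections are $O(\delta)$ and sum
to zero, so these are distributions when $\delta$ is small. The average of their
product over $S$ is $p^*(x_1)p^*(x_2)+A(x_1,x_2)=p^*(x_1,x_2)$.

Take $m$ independent copies for the $m$-letter channel. For every $s$, the ratio
of the conditional input distribution to $(p^*)^{\otimes m}$ lies in
$[1-\delta',1+\delta']$, where $\delta'=O(\delta)$. Hence the operators
$\delta'\rb\pm(\tau_{w,s}-\rb)$ are both positive. Their inner product is then
nonnegative, which says that $\|\tau_{w,s}-\rb\|_{\rb}\leq\delta'$. We obtain
\[
\chi^2\leq\delta'^2,\qquad I(WS;B)\leq\ln(1+\delta').
\]
For small $\delta$, (\ref{eq:zero}) gives $\Delta=0$. The right-hand side of the
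third inequality of Theorem~\ref{thm:main} is $mC-I(WS;B)+J>mC$. The right-hand
sides of the first two tend to $m$ times the quantities in the hypothesis. So,
for all sufficiently close channels, the four inequalities hold whenever
$1\leq R<mC/H(UV)$. This gives $R^*=C/H(UV)$.

For the last assertion, take two parallel erasure channels whose capacities are
proportional to $H(U|V)+\frac12I(U;V)$ and $H(V|U)+\frac12I(U;V)$. Independent
uniform inputs are the unique maximizer, and both strict inequalities hold.
\end{proof}

\section{Comparison with the Multi-Letter Conditions}
\label{sec:strict}

The argument below views a joint distribution as a matrix, as Kang and Ulukus do
\cite{KU11}, but it uses only the rank.

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $\mathcal{X}_1=\mathcal{X}_2=\{0,1,2\}$. The channel outputs the pair
$(x_1,x_2)$ with probability $1/4$ if $x_1=x_2$ and with probability $1/8$ if
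$x_1\neq x_2$. Otherwise it outputs an erasure symbol.

The linear map from input distributions to output distributions is injective, so
there is a unique $p^*$ that attains $C$. It is strictly positive, since an
unused input would have infinite divergence from the optimal output. By
uniqueness, $p^*$ is invariant under simultaneous relabelings of the two inputs.
It therefore takes one value $p_=$ on the diagonal and one value $p_{\neq}$ off
it. The divergences of diagonal and off-diagonal inputs from the output of the
uniform distribution are
\[
\tfrac14\ln9+\tfrac34\ln\tfrac9{10}\approx0.470
\qquad\text{and}\qquad
\tfrac18\ln9+\tfrac78\ln\tfrac{21}{20}\approx0.317.
\]
Hence $0<C<\ln2$. Since the two values differ, the uniform distribution is not
optimal, and $p_=\neq p_{\neq}$. The eigenvalues of the matrix $p^*$ are
$p_=+2p_{\neq}$ and $p_=-p_{\neq}$, so its rank is three.

By the same injectivity, the only distribution that attains $mC$ on $m$ channel
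uses is $(p^*)^{\otimes m}$, which has rank $3^m$. The distributions of rank at
most $2^m$ form a compact set, so the maximum $C_m$ of $I(X_1^mX_2^m;B^m)$ over
them satisfies $C_m<mC$.

Now take a binary source of full support. All of its extensions have a constant
common part. Given $S_0=s_0$, the input distribution
\[
\sum_{u^m,v^m}p(x_1^m|u^m,s_0)\,p(u^m,v^m)\,p(x_2^m|v^m,s_0)
\]
has rank at most $2^m$. The $m$-letter extension of the inequality for
$H(UV|W_0)$ in (\ref{eq:CES}) thus requires $H(UV)\leq C_m/m$.

On the other hand, let $p_0$ be a binary source with $U=V$ and entropy $C$.
Lemma~\ref{lem:near} applies with $k=m=1$. Every source near $p_0$ with
$H(UV)<C$ therefore satisfies the inequalities of Theorem~\ref{thm:main} with
$R=1$. The sources of full support in this neighborhood for which
\[
\max_{m\leq m_0}\frac{C_m}{m}<H(UV)<C
\]
form an open set. It is nonempty: lower the entropy of $p_0$ slightly while
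keeping $U=V$, and then add a much smaller amount of noise.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Correlated Gaussian codewords can take the place of the common codeword in the
coding theorems of Refs.~\cite{CES80,WS12}. The resulting single-letter
condition contains the earlier one and is not contained in any fixed extension
of it. It gives the exact optimal rate for sufficiently similar sources on the
channels of Theorem~\ref{thm:iff}, and on no other channel of positive capacity
can a source of full support attain full cooperation.

The following questions remain open.
\begin{enumerate}
\item We have not optimized the constants in (\ref{eq:JD}) or the neighborhoods
in Theorems~\ref{thm:iff} and~\ref{thm:weak}. How much disagreement can a given
channel tolerate before full cooperation is lost?
\item Which channels admit full cooperation for sources that have no common part
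but do have zeros, like the example of Ref.~\cite{CES80}?
\item Does Theorem~\ref{thm:iff} have an analogue for channels with quantum
inputs?
\end{enumerate}

\appendix

\section{Pinching}
\label{app:pinch}

Let $\sigma>0$ be a state with spectral projectors $P_1,\ldots,P_\nu$, and let
$\mathcal{P}(A)\equiv\sum_jP_jAP_j$. Expanding $A$ into the blocks $P_jAP_l$
shows that
\begin{equation}
\mathcal{P}(A)=\lim_{T\to\infty}\frac1T\int_0^T\sigma^{ix}A\,\sigma^{-ix}\,dx
=\frac1\nu\sum_{l=1}^\nu Z^lAZ^{-l},\qquad Z\equiv\sum_je^{2\pi ij/\nu}P_j.
\label{eq:average}
\end{equation}
For a state $\Omega$ and $0<\mu\leq1/2$, put
\[
\widetilde\Omega\equiv\sigma^{\frac{\mu}{2(1-\mu)}}\,\Omega\,
\sigma^{\frac{\mu}{2(1-\mu)}},\qquad
Q_\mu(\Omega\|\sigma)\equiv\Tr\widetilde\Omega^{1-\mu}.
\]
This function is multiplicative under tensor products. The quantity
$-\mu^{-1}\ln Q_\mu$ is the sandwiched R\'enyi divergence of order $1-\mu$. It
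lies between $0$ and $D(\Omega\|\sigma)$, and it tends to $D(\Omega\|\sigma)$ as
$\mu\to0$ \cite{MDSFT13}.

Let $c>0$, and let $\Pi$ project onto the nonnegative eigenspaces of
$\mathcal{P}(\Omega)-c\,\sigma$. The operators $\Pi$, $\mathcal{P}(\Omega)$, and
$\sigma$ commute, and so
\begin{equation}
\begin{aligned}
\Tr\{(I-\Pi)\Omega\}=\Tr\{(I-\Pi)\mathcal{P}(\Omega)\}
&\leq c^\mu\Tr\{\mathcal{P}(\Omega)^{1-\mu}\sigma^\mu\}\\
&=c^\mu\Tr\mathcal{P}(\widetilde\Omega)^{1-\mu}
\leq(c\nu)^\mu Q_\mu(\Omega\|\sigma).
\end{aligned}
\label{eq:miss}
\end{equation}
The last step uses the finite sum in (\ref{eq:average}) and the inequality
$\Tr(A+A')^{1-\mu}\leq\Tr A^{1-\mu}+\Tr A'^{\,1-\mu}$ for $A,A'\geq0$
\cite{McC67}.

\section{Correlation of Gaussian Vectors}

\begin{lemma}[\cite{KR60}]
\label{lem:gauss}
Let $G,G'$ be jointly Gaussian vectors with invertible covariance matrices
$\Sigma,\Sigma'$ and cross-covariance $\Xi$. Let
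$\lambda=\|\Sigma^{-1/2}\Xi\,\Sigma'^{-1/2}\|$ be their largest canonical
correlation. If $A=A(G)$ and $A'=A'(G')$ are bounded and take values in a
finite-dimensional real inner product space, then
\[
\big|\E(A,A')-(\E A,\E A')\big|\leq\lambda\,
\big(\E\|A-\E A\|^2\big)^{1/2}\big(\E\|A'-\E A'\|^2\big)^{1/2}.
\]
\end{lemma}

For scalar functions, this is the theorem of Kolmogorov and Rozanov that the
maximal correlation between Gaussian families is attained by linear functions.
The stated form follows by summing over an orthonormal basis and applying the
Cauchy--Schwarz inequality.

\section{Probabilities of Rectangles}

The next lemma is a known consequence of reverse hypercontractivity
\cite{MOS13}, which Kamath and Anantharam used to limit the distributions that
separated parties can simulate \cite{KA16}. We include a short proof by the
usual coupling method.

\begin{lemma}
\label{lem:rect}
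Let $p_{\min}\equiv\min_{u,v}p(u,v)>0$ and $c\equiv4/p_{\min}^3$. For all $k$,
$\mathcal{A}\subseteq\mathcal{U}^k$, and $\mathcal{A}'\subseteq\mathcal{V}^k$,
\[
\Pr\{U^k\in\mathcal{A},\,V^k\in\mathcal{A}'\}\geq
\big(\Pr\{U^k\in\mathcal{A}\}\Pr\{V^k\in\mathcal{A}'\}\big)^c.
\]
\end{lemma}

\begin{proof}
We first show that any distributions $Q_1$ on $\mathcal{U}$ and $Q_2$ on
$\mathcal{V}$ have a coupling $Q$ with
\begin{equation}
D(Q\|p)\leq c\,[D(Q_1\|p_U)+D(Q_2\|p_V)].
\label{eq:couple}
\end{equation}
Put $\delta\equiv\|Q_1-p_U\|_1+\|Q_2-p_V\|_1$. By Pinsker's inequality, the
right-hand side is at least $\delta^2/p_{\min}^3$. If $\delta\leq p_{\min}$,
then $Q=p+(Q_1-p_U)\times p_V+p_U\times(Q_2-p_V)$ is a coupling, and
$D(Q\|p)\leq\sum(Q-p)^2/p\leq\delta^2/p_{\min}$. If $\delta>p_{\min}$, then any
coupling has $D(Q\|p)\leq\ln(1/p_{\min})\leq\delta^2/p_{\min}^3$.

For distributions on $\mathcal{U}^k$ and $\mathcal{V}^k$, build the coupling one
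letter at a time, applying (\ref{eq:couple}) to $Q_1(\cdot|u^{i-1})$ and
$Q_2(\cdot|v^{i-1})$. The chain rule extends (\ref{eq:couple}) to $k$ letters.
We may assume that $\mathcal{A}$ and $\mathcal{A}'$ are nonempty. Let $Q_1$ and
$Q_2$ be the source marginals conditioned on these sets. The coupling is
supported on $\mathcal{A}\times\mathcal{A}'$, and so
\[
-\ln\Pr\{U^k\in\mathcal{A},V^k\in\mathcal{A}'\}\leq D(Q\|p^{\otimes k})
\leq-c\ln\big(\Pr\{U^k\in\mathcal{A}\}\Pr\{V^k\in\mathcal{A}'\}\big).
\]
This is the claim.
\end{proof}

\end{document}
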